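# KKT CONDITIONS FOR RANDOMLY PERTURBED PROBLEMS WITH REGULAR ABSTRACT SET CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fazzio, Sánchez and Schuverdt proved that local minimizers over a closed regular abstract set satisfy the positive approximate Karush–Kuhn–Tucker condition, and that they are KKT points under a weak constraint qualification. We determine the dimensions in which the qualification can be dropped for almost all data. Consider $C^1$ problems with $n$ variables and $m$ equality constraints, $1\le m<n$. If $m=1$, or if $n\le m+2$ and the equality constraints are $C^3$, then for every closed regular set and almost every right-hand side all local minimizers are KKT points. In all other dimensions this fails, even if the objective and the constraint matrix are also perturbed. There is a closed $C^{1,\alpha}$ manifold, $\alpha=10^{-6}$, over which almost every linear program has a strict local minimizer that is not a KKT point. Given a probability density on the data and $\varepsilon>0$, there is also such a manifold over which, with probability at least $1-\varepsilon$, the program has a unique global solution and this solution is not a KKT point.

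## 1. Introduction

We consider the family of problems

$$\text{Minimize } f(x)\quad\text{s.t.}\quad h(x)=b,\quad g(x)\le q,\quad x\in X,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are $C^1$, $1\le m<n$, $p\ge0$, and the abstract set $X$ is closed and regular (Definition 2.1). A special case is the linear program over $X$,

$$\text{Minimize } c^tx\quad\text{s.t.}\quad Hx=b,\quad x\in X.\tag{1.2}$$

Fazzio, Sánchez and Schuverdt [9] showed that every local minimizer of (1.1) is a positive approximate Karush–Kuhn–Tucker (PAKKT) point. They also identified the weakest constraint qualification, PAKKT regularity, under which PAKKT points are KKT points. Since this qualification is so weak, one may hope that it, or some further weakening, holds at the solutions of almost every problem. Then PAKKT could be replaced by KKT after a random perturbation of the data.

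This is true in the classical settings. For $X=\mathbb R^n$ and sufficiently smooth constraints it follows from Sard's theorem [15, 16]; see [10] for recent work on generic smooth families. For semialgebraic or definable data it follows from nonsmooth versions of that theorem [2, 5, 11]. For inequality constraints over an arbitrary closed set it is due to Clarke [4].

On the negative side, Whitney [17] and Kaufman [12] showed that Sard's theorem fails for $C^1$ maps. Their examples concern one fixed constraint map, with only $b$ varying. Buczolich [3] constructed a $C^1$ surface in $\mathbb R^3$ that is tangent to an open set of planes. Over such a surface, degenerate *feasible* points survive perturbations of both $H$ and $b$. We know of no earlier example in which multipliers fail to exist at the *solution* of (1.2) for a set of data $(c,H,b)$ of positive measure.

The purpose of this paper is to settle the question for regular sets. First, we prove that all local minimizers of (1.1) are KKT points for almost every $(b,q)$, provided that $m=1$, or that $n\le m+2$ and $h$ is $C^3$ (Corollary 3.4). This includes the case of Buczolich's surface.

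Second, we show that these are the only such dimensions. Given a probability density on $(c,H,b)$ with $n=5$, $m=2$, and given $\varepsilon>0$, we construct a three-dimensional sphere $X\subset\mathbb R^5$ of class $C^{1,\alpha}$, $\alpha=10^{-6}$, with the following property. With probability at least $1-\varepsilon$, problem (1.2) has a unique solution, the random plane $\{Hx=b\}$ is the tangent plane of $X$ at that solution, and no multipliers exist (Theorem 5.1). The same set works for a whole $C^2$ neighborhood of nonlinear data, for most right-hand sides. Corollary 5.2 extends the linear result to all $m\ge2$ and $n\ge m+3$. In these dimensions, therefore, no constraint qualification can hold at the minimizers of almost every problem over every regular set.

Section 2 contains definitions and quoted results. Section 3 proves the positive result. The construction is carried out in Section 4 and applied in Section 5, where we also discuss its limits. Conclusions are given in Section 6.

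**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the supremum norm, $e_i$ for the coordinate vectors and $\mathbf 1=(1,\dots,1)$. We put $U(u,r)=\{u'\in\mathbb R^3:|u'-u|\le r\}$. The dimension of a convex cone is that of its span. "Almost every" refers to Lebesgue measure.

## 2. Preliminaries and definitions

For a closed set $S$ and $x\in S$, let $T_S(x)$ be the tangent cone and $T_S(x)^\circ$ its polar. The limiting normal cone $N_S(x)$ consists of the limits of vectors in $T_S(x^k)^\circ$, where $x^k\to x$ in $S$. The map $N_S$ has closed graph.

**Definition 2.1** (see [13]). The set $S$ is *regular* at $x$ if $N_S(x)=T_S(x)^\circ$. It is *regular* if this holds at each of its points.

Closed convex sets and closed $C^1$ submanifolds are regular.

**Definition 2.2.** A feasible point $x$ of (1.1) is a *KKT point* if there are $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$ such that $\mu^t(g(x)-q)=0$ and
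$$-\big(\nabla f(x)+Dh(x)^t\lambda+Dg(x)^t\mu\big)\in N_X(x).$$
The cone of *abnormal multipliers* of the equality constraints at $x\in X$ is
$$\mathcal A(x)=\{\lambda\in\mathbb R^m:-Dh(x)^t\lambda\in N_X(x)\}.$$

We will use three known facts.

**Proposition 2.3** (see [13, Theorem 6.14]). *Let $X$ be closed and regular, let $G$ be a $C^1$ map, and let $x\in Y=X\cap G^{-1}(0)$. Suppose that $-DG(x)^t\lambda\in N_X(x)$ only for $\lambda=0$. Then $Y$ is regular at $x$ and $N_Y(x)=N_X(x)+\operatorname{range}DG(x)^t$.*

Since $N_X$ has closed graph, the hypothesis persists at the points of $Y$ near $x$.

**Proposition 2.4.** *Let a closed set $Y$ be regular at all of its points near $x\in Y$. Then $T_Y(x)$ is convex, and for each $d\in T_Y(x)$ there is a $C^1$ curve $\gamma:[0,s_0]\to Y$ with $\gamma(0)=x$ and $\gamma'(0)=d$.*

Indeed, near $x$ the map $T_Y$ is inner semicontinuous with closed convex values [13, Corollaries 6.29 and 6.30]. Michael's theorem gives a continuous selection with value $d$ at $x$, and Nagumo's theorem gives an integral curve that stays in $Y$ (see [1]).

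**Proposition 2.5** (see [14, Chapter IX, §4]). *For any function $v:\mathbb R\to\mathbb R$, the set of $t$ such that $|v(t')-v(t)|/|t'-t|\to\infty$ as $t'\to t$ from one side is null.*

## 3. Existence of multipliers for almost every right-hand side

We begin with a single equation. If $F$ is a maximum of finitely many $C^1$ functions, $\partial F(x)$ denotes the convex hull of the active gradients.

**Lemma 3.1.** *Let $Y\subset\mathbb R^n$ be closed, let $F$ be a maximum of finitely many $C^1$ functions, and let $\theta:\mathbb R^n\to\mathbb R$ be $C^1$. The following holds for almost every $t$. If $x$ is a local minimizer of $F$ on $Y\cap\{\theta=t\}$ and $Y$ is regular at all of its points near $x$, then $0\in\partial F(x)+\lambda\nabla\theta(x)+N_Y(x)$ for some $\lambda\in\mathbb R$.*

*Proof.* For each closed ball $B$ with rational center and radius, put
$$v_B(t)=\min\{F(y):y\in Y\cap B,\ \theta(y)=t\},$$
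with $v_B(t)=0$ if the set is empty. Take $t$ outside the null sets that Proposition 2.5 gives for these functions. Given $x$, choose $B$ with $x\in\operatorname{int}B$ and $F(x)=v_B(t)$. Consider the convex cone
$$\mathcal C=\{(a,\nabla\theta(x)^td):d\in T_Y(x),\ a\ge F'(x;d)\}.$$

Suppose that $(-1,0)\in\overline{\mathcal C}$. Then for every $L>0$ there is $d\in T_Y(x)$ with $F'(x;d)<-L|\nabla\theta(x)^td|$. The curve of Proposition 2.4 satisfies
$$F(\gamma(s))-F(x)<-L\,|\theta(\gamma(s))-t|$$
for small $s>0$. By the minimality of $x$, we have $\theta(\gamma(s))\ne t$ for these $s$. Hence $\theta\circ\gamma$ covers a one-sided neighborhood of $t$, on which $v_B(t')-v_B(t)\le-L|t'-t|$. One of the two sides occurs for arbitrarily large $L$, contrary to the choice of $t$.

Thus $(-1,0)$ can be separated from $\overline{\mathcal C}$. This gives $\lambda$ with $F'(x;d)+\lambda\nabla\theta(x)^td\ge0$ for all $d\in T_Y(x)$. A second separation shows that the closed convex set $\partial F(x)+\lambda\nabla\theta(x)+T_Y(x)^\circ$ contains $0$. ∎

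The next lemma combines a classical rectifiability argument for tangent cones (compare [14, Chapter IX]) with the area formula.

**Lemma 3.2.** *For almost every $b$, each $x\in X$ with $h(x)=b$ and $\dim N_X(x)\ge n-m$ satisfies $\mathcal A(x)=\{0\}$.*

*Proof.* Let $k=n-m$ and suppose that $\dim N_X(x)\ge k$. By regularity, each $\omega\in N_X(x)$ satisfies $\omega^t(y-x)\le o(\|y-x\|)$ for $y\in X$. Approximating $k$ independent normals, we obtain a rational $k\times n$ matrix $W$, with smallest singular value $s_W>0$, and a rational $\delta>0$ such that
$$W(y-x)\le\frac{s_W}{2\sqrt k}\|y-x\|\,\mathbf 1\qquad(y\in X,\ \|y-x\|\le\delta).$$
If two points $x,y$ have the same pair $(W,\delta)$ and $\|y-x\|\le\delta$, then interchanging them gives $\|W(y-x)\|\le s_W\|y-x\|/2$. So the orthogonal projection onto $\ker W$ is bi-Lipschitz on any set of such points of diameter at most $\delta$, and also on its closure. Therefore $\{x\in X:\dim N_X(x)\ge k\}$ is covered by countably many sets $\Gamma(E)\subset X$, with $E\subset\mathbb R^m$ compact and $\Gamma:\mathbb R^m\to\mathbb R^n$ Lipschitz.

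We apply Rademacher's theorem, the density theorem and the area formula [7]. For almost every $b$, each $a\in E$ with $h(\Gamma(a))=b$ is a density point of $E$ at which $\Gamma$ is differentiable and $D(h\circ\Gamma)(a)$ is invertible. At $x=\Gamma(a)$, the range of $D\Gamma(a)$ is then contained in $T_X(x)$. Hence every $\lambda\in\mathcal A(x)$ satisfies $\lambda^tD(h\circ\Gamma)(a)=0$, and so $\lambda=0$. ∎

**Theorem 3.3.** *Let $X$ be closed and regular and let $f,h,g$ be $C^1$. For almost every $(b,q)$, each local minimizer $x$ of (1.1) that is not a KKT point satisfies*
$$\dim\mathcal A(x)\ge2\qquad\text{and}\qquad\dim N_X(x)\le n-m-1.\tag{3.1}$$

*Proof.* By Lemma 3.2, it suffices to prove the first inequality.

We remove the inequality constraints by Clarke's argument [4]. Let $V_B(b,q)$ be the optimal value of (1.1) restricted to a closed rational ball $B$. This function is lower semicontinuous, and it is monotone along each line $s\mapsto(b,q+s\mathbf 1)$. Hence, outside a null set $Z$ of parameters, every finite $V_B(b,q)$ satisfies $V_B(b,q+s\mathbf 1)\ge V_B(b,q)-Ls$ for some $L\in\mathbb N$ and all small $s>0$. For $(b,q)\notin Z$, each local minimizer of (1.1) is therefore a local minimizer on $X\cap\{h=b\}$ of
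$$F_{L,q}=f+L\max\{0,g_1-q_1,\dots,g_p-q_p\}$$
for some $L\in\mathbb N$.

If $\dim\mathcal A(x)\le1$, there is an index $i$ such that
$$\lambda\in\mathcal A(x),\ \lambda_i=0\quad\Longrightarrow\quad\lambda=0.\tag{3.2}$$
Let $\mathcal B_i$ be the set of $(b,q)$ for which some local minimizer satisfies (3.2) and is not a KKT point. These are Borel conditions on $(x,b,q)$, because $X$ and the graph of $N_X$ are closed. So $\mathcal B_i$ is a projection of a Borel set and is Lebesgue measurable.

Fix $q$ and all $b_l$ with $l\ne i$, and put $Y=X\cap\{h_l=b_l,\ l\neq i\}$. By Proposition 2.3, $Y$ is regular near each of its points $x$ that satisfies (3.2), and
$$N_Y(x)=N_X(x)+\operatorname{span}\{\nabla h_l(x):l\ne i\}.$$
Apply Lemma 3.1 with $\theta=h_i$ and $F=F_{L,q}$, for all $L\in\mathbb N$. Its conclusion is the KKT condition. Hence $\mathcal B_i\setminus Z$ meets every line in the direction of $b_i$ in a null set, and Fubini's theorem finishes the proof. ∎

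**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $m=1$, or that $n\le m+2$ and $h$ is $C^3$. Then, for almost every $(b,q)$, all local minimizers of (1.1) are KKT points.*

*Proof.* If $m=1$, the first inequality in (3.1) is impossible. In the other case, Sard's theorem [15] shows that $Dh(x)^t$ is injective on $h^{-1}(b)$ for almost every $b$. Then (3.1) gives $2\le\dim\mathcal A(x)\le\dim N_X(x)\le1$. ∎

## 4. A graph that is tangent to most surfaces at the first point of contact

The smallest case not covered by Corollary 3.4 is $n=5$, $m=2$. We will construct $\phi:\mathbb R^3\to\mathbb R^2$ so that, for most affine maps $\psi$, the solution of $\phi=\psi$ with the least objective value also satisfies $D\phi=D\psi$.

Matching the value of $\psi$ can be done with nested cubes, as in Kaufman's example [12]. The difficulty is to match its unknown derivative, and to do so at the first solution. For this we sort lines by their slopes, using only the order in which they meet obstacles. The recursion is in the spirit of Venetian blind constructions (see [8]).

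### 4.1. Sorting lines

A *gate* is a triple $(t,I,v)$ formed by a time $t$, a closed interval $I$ and a label $v\in\mathbb R$. The line $y(\tau)=y_0+a\tau$ *meets* the gate if $y(t)\in I$. A *first gate* of a line in a family is a gate that it meets at the least possible time.

**Lemma 4.1.** *Let $N\ge2^{17}$ be a power of two and let $P=N^{270}$. There is a family of at most $P$ gates, some of them marked, with times in $[0,5]$, labels in $[-2,2]$ and intervals of a common length $2\delta$, where $1/P\le\delta\le1$, such that:*

(a) *every line with $|a|\le1$ and $|y_0|\le1$ meets a gate;*

(b) *for every line with $|a|\le1$, each unmarked first gate satisfies $|a-v|\le1/(2N)$;*

(c) *the lengths of the marked gates add up to at most $1/N$.*

*Proof.* We define families $\mathcal G_\nu$ of gates lying in $[0,5]\times[-2,2]$. Each gate also carries a *precision* $\theta>0$. The families will satisfy (a) and

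(b′) if $|a|\le1$, every first gate satisfies $|a-v|\le\theta$.

The family $\mathcal G_0$ consists of $(0,[-1,1],0)$, with precision $1$.

Put $s=1/16$ and $\zeta=s/100$. Call the intervals $[-1-2s,-1+2s]$ and $[1-2s,1+2s]$ *walls*. Place both walls at each of the times $0,s,2s,\dots,4$, and place $[-1,1]$ at time $4+s$. Cut all these intervals into *pieces* of length $2\zeta$. There are $27600<2^{15}$ pieces, and $400$ of them are at time $0$. Assign to each piece the pair
$$(v,\theta)=\begin{cases}(0,1)&\text{at time }0,\\ (1/2,\,3/4)&\text{in the lower half of a wall at a positive time},\\ (-1/2,\,3/4)&\text{in the upper half of a wall at a positive time},\\ (0,\,3/4)&\text{at time }4+s.\end{cases}$$

*Claim.* Let a piece have time $\tau$ and center $z$. Suppose that a line with $|a|\le1$ meets no piece before time $\tau$, and that $|y(\tau)-z|\le s/4$. Then $|a-v|\le\theta$.

This is clear for $\tau=0$. Suppose that $0<\tau\le4$ and that the piece is in the lower half of the wall centered at $w$. Then $w-9s/4\le y(\tau)\le w+s/4$. The value $y(\tau-s)$ is at most $w+5s/4$ and is outside the wall, so it is less than $w-2s$. Hence $-1/4<a\le1$. The upper half is symmetric. Finally, let $\tau=4+s$. Then $|y(4)|\le1+5s/4$, so $y(4)$ lies between the walls. A step of size at most $s$ cannot cross a wall, so $y(0)$ also lies between them, and $|a|\le1/2$. The claim is proved.

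To obtain $\mathcal G_\nu$, replace each piece by the image of $\mathcal G_{\nu-1}$ under
$$(t,y)\mapsto(\tau+\zeta t/\theta,\ z+\zeta y+v\zeta t/\theta).$$
A gate with label and precision $(v',\theta')$ receives $(v+\theta v',\theta\theta')$. A line pulls back to the line with slope $(a-v)/\theta$ and initial value $(y(\tau)-z)/\zeta$. The copy lies in $[\tau,\tau+7\zeta]\times[z-6\zeta,z+6\zeta]$. In particular, a line with $|a|\le1$ that meets the copy satisfies $|y(\tau)-z|\le13\zeta<s/4$.

Take a line with $|a|\le1$, and let $\tau^*\le\infty$ be the first time at which it meets a piece. If $|y_0|\le1$, then $\tau^*$ is finite, since a line that stays between the walls until time $4$ has $|y(4+s)|\le1$. If $\tau^*$ is finite, the claim and (a) for $\mathcal G_{\nu-1}$ show that the line meets a gate before time $\tau^*+s$. This proves (a) for $\mathcal G_\nu$. It also shows that every first gate belongs to a copy with $\tau\le\tau^*$. The claim applies to that copy, and the gate is a first gate within it, so (b′) follows by induction.

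The family $\mathcal G_\nu$ has at most $2^{15\nu}$ gates, each of length $2\zeta^\nu$. Its labels satisfy $|v|\le\frac12\sum_{k\ge0}(3/4)^k=2$. Each step of the recursion multiplies $\sum\operatorname{length}(I)\,\theta^{16}$ by
$$400\zeta+27200\zeta(3/4)^{16}=\tfrac14+17(3/4)^{16}<\tfrac12.$$
Take $\nu=18\log_2N$ and mark the gates with $\theta>1/(2N)$. Their total length is at most $2^{1-\nu}(2N)^{16}=2^{17}N^{-2}\le1/N$. ∎

### 4.2. The construction

For the rest of this section, distances are taken in the supremum norm. We fix $\alpha=10^{-6}$.

**Definition 4.2.** Let $R\ge2$ and $B\subset[-R,R]^2$. A family $(\psi_\beta)_{\beta\in B}$ of $C^2$ maps from a cube in $\mathbb R^3$ to $\mathbb R^2$ is *$R$-admissible* if the maps and their first and second partial derivatives are bounded by $R$, and
$$\tfrac12|\beta-\beta'|\le|\psi_\beta(u)-\psi_{\beta'}(u)|\le2|\beta-\beta'|\qquad\text{for all }u,\beta,\beta'.\tag{4.1}$$

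**Theorem 4.3.** *Let $R\ge2$ and $\varepsilon>0$. There are $r_0\in(0,\varepsilon)$ and $\phi\in C^{1,\alpha}(\mathbb R^3,\mathbb R^2)$, supported in $U_0=U(0,r_0)$ and with $|\phi|\le2R$, that have the following property. For every $R$-admissible family on $U_0$ and all $\beta\in B$ outside a set of outer measure at most $\varepsilon$, there is $u^*\in U_0$ such that:*

(a) *$\phi(u^*)=\psi_\beta(u^*)$ and $D\phi(u^*)=D\psi_\beta(u^*)$;*

(b) *if $F$ is $C^1$ and $1/R\le\partial_iF\le R$ on $U_0$ for $i=1,2,3$, then $F(u)>F(u^*)$ for every other solution $u\in U_0$ of $\phi(u)=\psi_\beta(u)$.*

*Proof.* Let $N_0$ be a power of two, sufficiently large in terms of $R$ and $\varepsilon$. Put
$$N_j=2^jN_0,\qquad P_j=N_j^{270},\qquad\sigma_0=R,\qquad\sigma_{j+1}=\sigma_j/N_j.$$
The letter $C$ denotes absolute constants.

**Step 1. A tree of sites.** A *site* $Q$ consists of a point $u_Q\in\mathbb R^3$ and an affine map $\ell_Q:\mathbb R^3\to\mathbb R^2$. The sites of one generation share a radius $r$, a height $\Delta$ and a margin $\eta$. We put $U_Q=U(u_Q,r)$. The root has
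$$u_Q=0,\qquad\ell_Q=0,\qquad r=r_0=2P_0^{-120},\qquad\Delta=2R,\qquad\eta=\Delta/P_0^2.$$

Generations are created in rounds $j=0,1,\dots$. A round consists of six *sorting steps*, one for each $(k,i)\in\{1,2\}\times\{1,2,3\}$, followed by one *spreading step*. Within a round we omit the index $j$ and put $\Lambda=\Delta/(\sigma r)$. Each round will start with $\Lambda=P^{120}$. A superscript $+$ refers to the next generation, and we always set $\eta^+=\Delta^+/P^2$. In particular, $\eta\ge\Delta/P^2$ at every step.

For each site $Q$, a step specifies points $\xi_1,\xi_2,\dots$, called *stations*, and a radius $w$. Each station has a family of closed squares in $\mathbb R^2$, of side $2\Delta^+$ and with disjoint interiors.

*Sorting step for $(k,i)$.* List the gates $(t_l,I_l,v_l)$ of Lemma 4.1 in order of nondecreasing time. Put $\kappa=\sigma r/10$ and
$$\xi_l=u_Q+\frac r{10}(t_l+lP^{-5})e_i,\qquad w=\frac r{P^6},\qquad\Delta^+=\delta\kappa,\qquad r^+=\frac r{\Lambda P^6}.$$
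The squares of $\xi_l$ tile the strips $\{y\in\mathbb R^2:y_k\in\kappa(I_l+2\mathbb Z)\}$. They are marked if gate $l$ is marked. Let $\Gamma_l$ be the $2\times3$ matrix with $(k,i)$ entry $\sigma v_l$ and all other entries zero.

*Spreading step.* There is one station, $\xi_1=u_Q$. Its squares tile $\mathbb R^2$ and are unmarked. Put $\Gamma_1=0$ and
$$w=\frac r2,\qquad\Delta^+=\frac\Delta{P^{112}},\qquad r^+=\frac{\Delta^+}{P_{j+1}^{120}\sigma_{j+1}}.$$

A sorting step multiplies $\Lambda$ by $\delta P^6/10\in[1,P^6]$. Hence $P^{120}\le\Lambda\le P^{156}$ throughout the round, and
$$P^{126}\le r/r^+\le P^{156}\ \text{ (sorting)},\qquad P^{75}\le r/r^+\le P^{112}\ \text{ (spreading)}.\tag{4.2}$$
By induction on the rounds, we also have $r\le\sigma P^{-4}$.

For each station $\xi_l$, and each of its squares whose center $y'$ satisfies $|y'|\le\Delta-2\Delta^+$, we create a child $Q'$ of $Q$ and write $y_{Q'}=y'$. A station has at most $(\Delta/\Delta^+)^2$ children. This number is at most $100P^2\Lambda^2$ in a sorting step and equals $P^{224}$ in a spreading step. In both cases it is less than $(w/(4r^+))^3$. We can therefore choose the points $u_{Q'}$ so that the cubes $U(u_{Q'},2r^+)$ are disjoint and lie in $U(\xi_l,w)$. The cubes $U(\xi_l,w)$ are themselves disjoint and lie in $U_Q$. Define
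$$\ell_{Q'}(u)=\ell_Q(u)+y_{Q'}+\Gamma_l(u-u_{Q'}).$$

Let $M$ be the number of children of $Q$. Then $M\sigma r^+$ is at most $100\Delta P^{-3}$ in a sorting step and at most $N\Delta P^{-8}$ in a spreading step. Together with the definitions, this gives, for both kinds of step,
$$\sigma r+\Delta^++M\sigma r^+\le C\eta/P,\qquad\sigma r^+\le\sigma w\le C\eta^+/P.\tag{4.3}$$

**Step 2. The function $\phi$.** Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals $1$ on $U(0,1)$ and is supported in $U(0,2)$. For each step, form the function
$$\sum_Q\ \sum_{Q'\text{ child of }Q}\chi\Big(\frac{u-u_{Q'}}{r^+}\Big)\big(\ell_{Q'}(u)-\ell_Q(u)\big),\tag{4.4}$$
and let $\phi$ be the sum of these functions over all steps.

The terms of (4.4) have disjoint supports. On each support, $|\Gamma_l(u-u_{Q'})|\le4\sigma r^+\le\Delta^+$, so (4.4) is bounded by $\Delta-\Delta^+$. The sum over the steps up to the creation of $Q$ equals $\ell_Q$ on $U_Q$. Telescoping gives
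$$|\phi-\ell_Q|\le\Delta\quad\text{on }U_Q.\tag{4.5}$$

The $C^{1,\alpha}$ norm of (4.4) is at most $C\Delta(r^+)^{-1-\alpha}$. By (4.2), we have $\Delta/r^+\le\sigma P^{312}$, and a round divides the radius by at most $P^{1048}\le N^{1/(3\alpha)}$. In round $j$ the norm is therefore at most
$$C\sigma_jP_j^{312}r_0^{-\alpha}(N_0\cdots N_j)^{1/3}=CRr_0^{-\alpha}P_j^{312}N_j\,(N_0\cdots N_j)^{-2/3}.$$
This is summable, since $N_j=2^jN_0$. Thus the series converges in $C^{1,\alpha}$. The function $\phi$ is supported in $U_0$, is bounded by $2R$, and does not depend on the admissible family.

**Step 3. The branch followed by a parameter.** Fix an $R$-admissible family. Every $\beta\in B$ *follows* the root. A parameter that follows $Q$ will either be *discarded* or follow exactly one child of $Q$. Write $y=\psi_\beta-\ell_Q$. We maintain three properties:

(i) $|y(u_Q)|\le\Delta-\eta/2$.

(ii) On $U_Q$, all entries of $Dy$ are bounded by $\sigma$. Those whose sorting step in the current round has been completed are bounded by $\sigma/N$.

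(iii) Parameters that follow different sites of one generation are more than $\eta$ apart.

They hold at the root. By (ii), $y$ is $3\sigma$-Lipschitz on $U_Q$. We discard $\beta$ at $Q$ in any of the following cases:

(D1) For some $l$, $y(\xi_l)$ is within $\eta^+$ of the boundary of a square of $\xi_l$.

(D2) For some $l$, $y(\xi_l)$ lies in a marked square of $\xi_l$.

(D3) $|y(u_Q)|\le3\sigma r$, or, for some child $Q'$, $y(u_{Q'})$ is within $10\sigma r^+$ of the segment $[0,y_{Q'}]$.

Suppose that $\beta$ is not discarded. We show that $y(\xi_l)$ lies in a square of $\xi_l$ for some $l$. This is clear in a spreading step. In a sorting step, consider the line
$$\bar y(t)=y_k(u_Q)/\kappa+at,\qquad a=\partial_iy_k(u_Q)/\sigma\in[-1,1].$$
Since $r\le\sigma P^{-4}$ and $\eta^+\ge\kappa P^{-3}$, Taylor's formula gives
$$|y_k(\xi_l)-\kappa\bar y(t_l)|\le\kappa P^{-4}+Rr^2<\eta^+.$$
As (D1) does not hold, $y(\xi_l)$ lies in a square of $\xi_l$ if and only if $\bar y(t_l)\in I_l+2\mathbb Z$. Such an $l$ exists by Lemma 4.1(a), applied to a translate of $\bar y$ by an even integer.

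Take the least such $l$, and let $S$ be the square of $\xi_l$ that contains $y(\xi_l)$. By (i) and (4.3), the center of $S$ has norm at most
$$\Delta-\eta/2+3\sigma r+\Delta^+\le\Delta-2\Delta^+.$$
So $S$ corresponds to a child $Q'$, and we let $\beta$ follow $Q'$.

Property (i) holds at $Q'$, because
$$|y(u_{Q'})-y_{Q'}|\le\Delta^+-\eta^++3\sigma w\le\Delta^+-\eta^+/2.$$

For (ii), consider first a sorting step. Gate $l$ is an unmarked first gate of a translate of $\bar y$. Lemma 4.1(b) gives
$$|\partial_iy_k(u)-\sigma v_l|\le\sigma/(2N)+3Rr\le\sigma/N\qquad(u\in U_Q),$$
and the other entries are unchanged. A spreading step changes no entry, so after it all entries are bounded by $\sigma_{j+1}$.

For (iii), let $\beta$ and $\beta'$ follow different children of $Q$. At the earlier of their two stations, one of the two values of $y$ lies in a square and the other lies outside it. Both are more than $\eta^+$ away from its boundary. Hence $|\beta-\beta'|>\eta^+$ by (4.1). Parameters with different parents are already more than $\eta\ge\eta^+$ apart.

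**Step 4. Few parameters are discarded.** Fix a step and cover $[-R,R]^2$ by at most $C(R/\eta)^2$ squares of side $\eta$. By (iii), the surviving parameters in one of these squares all follow the same site $Q$. For each fixed $u$, (4.1) shows that their values $y(u)$ lie in a square of side $2\eta$, and that $\beta$ is a $2$-Lipschitz function of $y(u)$. It therefore suffices to add up the areas excluded by (D1)–(D3) within squares of side $2\eta$.

There are at most $P$ stations, so (D1) contributes at most $CP(\eta^+/\Delta^+)\eta^2=C\eta^2/P$. The strips have period $2\kappa\le\eta$, so (D2) contributes at most $C\eta^2/N$, by Lemma 4.1(c). By (4.3), condition (D3) contributes at most
$$C(\sigma r)^2+CM\sigma r^+\eta\le C\eta^2/P.$$
Thus the step discards a set of outer measure at most $CR^2/N$. The total over all steps is at most $CR^2/N_0\le\varepsilon$.

**Step 5. The first point of contact.** Suppose that $\beta$ is never discarded. The cubes of the sites that it follows shrink to a point $u^*$. By (4.5), (i) and (ii),
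$$|\phi(u^*)-\psi_\beta(u^*)|\le2\Delta+3\sigma r\to0.$$
The series for $\phi$ converges in $C^1$, so (ii) gives $D\phi(u^*)=\lim D\ell_Q=D\psi_\beta(u^*)$. This proves (a).

Let $u\ne u^*$ be another solution in $U_0$. Let $Q$ be the last site followed by $\beta$ whose cube contains $u$. Then $y(u)=\phi(u)-\ell_Q(u)$.

If $u$ lies in none of the cubes $U(u_{Q'},2r^+)$ of the children of $Q$, then $y(u)=0$, and (D3) holds. If $u\in U(u_{Q'},2r^+)\setminus U_{Q'}$, then $y(u)$ is within $4\sigma r^+$ of $[0,y_{Q'}]$. Since $|y(u)-y(u_{Q'})|\le6\sigma r^+$, (D3) holds again. Both cases are excluded, so $u\in U_{Q'}$ for some child $Q'$, with station $\xi_{l'}$.

By (4.5) for $Q'$,
$$|y(\xi_{l'})-y_{Q'}|\le\Delta^++4\sigma r^++3\sigma w<\Delta^++\eta^+.$$
As (D1) does not hold, $y(\xi_{l'})$ lies in the interior of the square of $Q'$. But $\beta$ does not follow $Q'$. It therefore follows a child at a station $\xi_l$ with $l<l'$, and the step is a sorting step. The vector $\xi_{l'}-\xi_l$ is a positive multiple of $e_i$, of length at least $rP^{-5}/10$. Consequently,
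$$F(u)-F(u^*)\ge\frac r{10RP^5}-6Rw>0.$$
This proves (b). ∎

## 5. Problems without multipliers over a regular abstract set

Write $x=(u,z)\in\mathbb R^3\times\mathbb R^2$, and put $f_0(x)=u_1+u_2+u_3$ and $h_0(x)=z$. Let $\mathcal U$ be the set of pairs $(f,h)$ such that the $C^1(\mathbb R^5)$ norm of $f-f_0$ and the $C^2(\mathbb R^5)$ norm of $h-h_0$ are below a sufficiently small absolute constant.

**Theorem 5.1.** *Let $n=5$, $m=2$, $p=0$ and $\varepsilon>0$, and let $(c,H,b)$ be a random vector with a density. There is a compact $C^{1,\alpha}$ submanifold $X\subset\{|u|\le1/4\}$, diffeomorphic to the three-dimensional sphere, such that:*

(a) *with probability at least $1-\varepsilon$, problem (1.2) has a unique global solution, and this solution is not a KKT point;*

(b) *for every $(f,h)\in\mathcal U$, the same conclusion holds for (1.1) for all $b\in[-1,1]^2$ outside a set of measure at most $\varepsilon$.*

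*In both cases, $T_X(x^*)$ equals the kernel of the constraint Jacobian at the solution $x^*$.*

*Proof.* Apply Theorem 4.3 with parameters $R$ and $\varepsilon'$, to be chosen below. Put $\rho=4R^2r_0$. We may assume that $3\rho\le1/4$. Define
$$\Phi(u)=\sum_{\varsigma\in\{-1,1\}^3}\phi(\varsigma_1u_1+\rho,\ \varsigma_2u_2+\rho,\ \varsigma_3u_3+\rho).$$
The eight terms are supported in the disjoint cubes $U(-\rho\varsigma,r_0)$.

In the hyperplane $\{z_2=0\}$, take the boundary of the Euclidean $\rho$-neighborhood of $U(0,2\rho)\times[\rho,3R-\rho]$. It is a $C^{1,1}$ sphere. Over $U(0,2\rho)$ it consists of two flat faces, $z=0$ and $z=(3R,0)$. Replace the first face by the graph of $\Phi$ and call the result $X$. Since $|\Phi|\le2R$, the set $X$ is an embedded $C^{1,\alpha}$ sphere.

Let $(\psi_\beta)$ be $R$-admissible on $U(0,1)$. Apart from the graphs over the eight small cubes, $X$ lies in $\{z_2=0,\ |u|\le3\rho\}$. The graph of $\psi_\beta$ meets this set only if the second component of $\psi_\beta(0)$ has absolute value at most $9R\rho$. Exclude these parameters, together with the exceptional sets of Theorem 4.3 for the eight reflected and translated families. The excluded set has outer measure at most $CR^4\varepsilon'$.

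Take any other $\beta$, and let $F$ be $C^1$ with $1/R\le|\partial_iF|\le R$ on $U(0,1)$. Put $\varsigma_i=\operatorname{sgn}\partial_iF$. The values of $F$ on $U(-\rho\varsigma,r_0)$ are less than its values on the other seven cubes, because $2\rho/R>6Rr_0$. By Theorem 4.3, $F(u)$ has a unique minimizer $x^*=(u^*,z^*)$ on $X\cap\operatorname{graph}\psi_\beta$, and the two manifolds have the same tangent space there.

Suppose now that $\operatorname{graph}\psi_\beta$ is the level set $\{h=b\}$ over $U(0,1)$, that $Dh$ has rank two, and that $F(u)=f(u,\psi_\beta(u))$. Then $x^*$ is the unique solution of the problem and $T_X(x^*)=\ker Dh(x^*)$. The KKT condition would make $\nabla f(x^*)$ orthogonal to this space. That would give $\nabla F(u^*)=0$, which is false.

For (a), almost surely the plane $\{Hx=b\}$ is a graph $z=Au+\beta$, on which the objective equals $\gamma^tu$ plus a constant. The map $(c,H,b)\mapsto(\gamma,A,\beta)$ is a submersion where it is defined, so $(\gamma,A,\beta)$ has a density. Choose $R\ge2$ so that, with probability at least $1-\varepsilon/2$, the entries of $A$ and $\beta$ are bounded by $R/4$ and $1/R\le|\gamma_i|\le R$. For each such $A$, the family $\psi_\beta(u)=Au+\beta$, $|\beta|\le R/4$, is $R$-admissible on $U(0,1)$.

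The set of such triples for which the conclusion fails is measurable, being a Boolean combination of projections of Borel sets. By Fubini's theorem, its measure is at most $CR^{13}\varepsilon'$. For small $\varepsilon'$, its probability is at most $\varepsilon/2$.

For (b), the contraction principle and the implicit function theorem show that $\{h=b\}$ is the graph of a $C^2$ map $\psi_b$. If the constant defining $\mathcal U$ is small enough, then $(\psi_b)_{|b|\le1}$ is $2$-admissible and $1/2\le\partial_iF\le2$. It suffices to require also that $CR^4\varepsilon'\le\varepsilon$. ∎

The solutions in Theorem 5.1 are PAKKT points by [9, Theorem 3.3], and no constraint qualification holds at them. They attain equality in both parts of (3.1).

**Corollary 5.2.** *Let $m\ge2$ and $n\ge m+3$.*

(a) *For every density on $(c,H,b)$ and every $\varepsilon>0$, there is a closed $C^{1,\alpha}$ submanifold $X\subset\mathbb R^n$ such that, with probability at least $1-\varepsilon$, problem (1.2) has a unique global solution and this solution is not a KKT point.*

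(b) *There is a closed submanifold $X\subset\mathbb R^n$, locally of class $C^{1,\alpha}$, such that for almost every $(c,H,b)$ problem (1.2) has a strict local minimizer that is not a KKT point.*

*Proof.* First let $(n,m)=(5,2)$. Part (a) is Theorem 5.1. For (b), let $(c,H,b)$ be standard Gaussian. For $j\ge1$, let $X_j$ be given by Theorem 5.1 for the random vector $(c,H,b-jHe_1)$ and $\varepsilon=2^{-j}$. The sets $X_j+je_1$ are disjoint and form a locally finite family, so their union is a closed manifold. With probability one, the problem restricted to at least one of these components has a unique solution that is not a KKT point. That solution is a strict local minimizer over the union.

In general, take $X=X'\times\mathbb R^{m-2}\times\{0\}$, with $X'\subset\mathbb R^5$. For almost all data, the last $m-2$ equations determine the $m-2$ free variables as affine functions of the first five. Substitution gives a problem (1.2) over $X'$ with two equations. Its data depend on $(c,H,b)$ through a submersion, so they have a density. Choose $X'$ by the case already proved. The minimizers of the two problems correspond. At the minimizer in question there is a direction, tangent to $X'$, that preserves the reduced equations and decreases the reduced objective. It lifts to $d\in T_X(x^*)\cap\ker H$ with $c^td<0$, which excludes the KKT condition. ∎

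We end with three limits on what such an example can achieve.

**Remark 5.3.** For an everywhere positive density, $\varepsilon$ cannot be zero in Theorem 5.1(a). Let $X\subset\mathbb R^5$ be any compact three-dimensional $C^1$ manifold, and let $x$ be a point of $X$ farthest from the origin. Take $c=-x$, a matrix $H$ with $HT_X(x)=\mathbb R^2$, and $b=Hx$. Then $x$ is the unique minimizer of the objective on all of $X$. For nearby data there are feasible points close to $x$, so all solutions are close to $x$. There the constraints are transversal to $X$, and the solutions are KKT points.

**Remark 5.4.** The exponent in Theorem 5.1 cannot exceed $1/8$. Let $X\subset\mathbb R^5$ be a compact three-dimensional $C^{1,a}$ manifold. By Theorem 3.3 and Fubini's theorem, for almost all data a local minimizer $x$ of (1.2) that is not a KKT point satisfies $HT_X(x)=\{0\}$. Cover $X$ by $O(r^{-3})$ balls of radius $r$ centered on $X$. If such an $x$ lies in the ball centered at $x_0$ and $H$ is bounded, then $H$ is $O(r^a)$ on $T_X(x_0)$ and $|b-Hx_0|=O(r^{1+a})$. These pairs $(H,b)$ have total measure
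$$O(r^{-3}r^{6a}r^{2+2a})=O(r^{8a-1}),$$
which tends to zero if $a>1/8$.

**Remark 5.5.** The set $X$ cannot be convex. This follows from a standard use of Minty's parametrization (compare [6]). If $X$ is closed and convex, each pair with $\omega\in N_X(x)$ is a Lipschitz function of $x+\omega\in\mathbb R^n$. Suppose that $Hx=b$ and $H^t\lambda+\omega=0$, with $\lambda_i=\pm1$. Then $(H,b)$ is a locally Lipschitz function of $x+\omega$, the other entries of $\lambda$ and the other rows of $H$. These are $mn+m-1$ numbers. Hence, for almost every $(H,b)$, we have $\mathcal A(x)=\{0\}$ at all feasible points of (1.2). These points are then quasi-normal, and so PAKKT regular by [9, Theorem 4.4]. The constraint qualification in the augmented Lagrangian result [9, Theorem 5.3], where $X$ is convex, is therefore satisfied for almost all linear data.

## 6. Conclusions

For smooth data and $1\le m<n$, the PAKKT condition of [9] can be replaced by KKT at the local minimizers of almost every problem, over every closed regular abstract set, exactly when $m=1$ or $n\le m+2$. In those dimensions it is enough to perturb the right-hand sides. In the others it is not enough to perturb all the coefficients of a linear program, even over a $C^{1,\alpha}$ manifold.

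We have not tried to optimize the Hölder exponent. The supremum of the exponents for which Theorem 5.1 holds lies between $10^{-6}$ and $1/8$, and its value remains open.

## References

[1] J.-P. Aubin and A. Cellina, *Differential inclusions*, Springer, Berlin, 1984.

[2] J. Bolte, A. Hochart, and E. Pauwels, Qualification conditions in semialgebraic programming, *SIAM J. Optim.* **28** (2018), 1867–1891.

[3] Z. Buczolich, Functions of two variables with large tangent plane sets, *J. Math. Anal. Appl.* **220** (1998), 562–570.

[4] F. H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.* **1** (1976), 165–174.

[5] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.* **26** (2016), 513–534.

[6] D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, *Proc. Amer. Math. Soc.* **139** (2011), 2519–2527.

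[7] L. C. Evans and R. F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.

[8] K. J. Falconer, Sets with prescribed projections and Nikodym sets, *Proc. London Math. Soc.* (3) **53** (1986), 48–64.

[9] N. S. Fazzio, M. D. Sánchez, and M. L. Schuverdt, Sequential optimality conditions for optimization problems with additional abstract set constraints, *Rev. Un. Mat. Argentina* **67** (2024).

[10] N. Hamada, K. Hayano, and H. Teramoto, Constraint qualification for generic parameter families of constraints in optimization, arXiv:2510.02381, 2025.

[11] A. D. Ioffe, Metric regularity. Theory and applications – a survey, arXiv:1505.07920, 2015.

[12] R. Kaufman, A singular map of a cube onto a square, *J. Differential Geom.* **14** (1979), 593–594.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.

[14] S. Saks, *Theory of the integral*, second ed., Monografie Matematyczne 7, Warsaw, 1937.

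[15] A. Sard, The measure of the critical values of differentiable maps, *Bull. Amer. Math. Soc.* **48** (1942), 883–890.

[16] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* **4** (1979), 425–430.

[17] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* **1** (1935), 514–517.
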